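# Max–min Policy Iteration with Uncertain Transition Rates: A Short Proof of Finite Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalyanasundaram, Chong, and Shroff gave a policy iteration algorithm for maximizing the worst-case average reward of a finite Markov decision process whose transition rates range independently over compact sets. We give a short, self-contained proof that it stops at a max-min optimal policy. As in their analysis, every feasible choice of rates is assumed to give one recurrent class, and transient states are allowed. Ties between actions are resolved in favor of the current action. One elementary proposition rules out cycles in both loops of the algorithm. If ties between rates are also resolved in favor of the current rate, then a single recurrent class is needed only for the worst-case rates and for the rates that are actually evaluated. Two examples show why ties must be treated with care.

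**Keywords:** Markov decision processes; max-min control; policy iteration; average reward; minimum principle.

## 1 Introduction

When the transition rates of a Markov decision process (MDP) are known only to lie in given sets, a policy can be judged by the smallest average reward that those rates allow. Kalyanasundaram, Chong, and Shroff [1] maximize this quantity with two nested loops. The inner loop finds the worst rates for the current policy, and the outer loop improves the policy. Their main result [1, Theorem 2] is that, for independent rates, the algorithm reaches a max-min optimal policy in finitely many steps.

The method goes back to Howard [2] for MDPs, Hoffman and Karp [3] for irreducible stochastic games, and Satia and Lave [4] for discounted MDPs with uncertain transitions. The difficulty lies in steps that change only transient states and so leave the average reward unchanged. The argument in [1] uses four propositions proved with stationary distributions, a property of transient states adapted from [5], and a theorem on pure optimal policies from [6]. For the outer loop, it shows that the worst-case reward does not decrease and infers that no policy recurs. This inference needs a further argument (see Example 1).

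Complete treatments of such steps exist for stochastic games. Akian and Gaubert [7] transform the game into a discounted one when some state is recurrent under all pairs of policies, which need not hold here. The closest work is that of Akian, Cochet-Terrasson, Detournay, and Gaubert [8], who treat general multichain games with a modified algorithm. They exclude cycles by tracking the average reward, the relative values, and a nested sequence of sets of critical states. Akian, Gaubert, and Hochart [9] connect termination of the unmodified algorithm with uniqueness of the relative values. Both [8] and [9] rest on the spectral theory of convex monotone maps [10].

Our contribution is a simpler proof. We take from [8] the plan of following nested sets around a supposed cycle. The minimum principle and the verification argument that we use are classical [2, 5, 11]. The saving comes from two observations. First, among the rates that minimize the improvement expression there is an entrywise smallest choice. The ordinary recurrent classes of these choices are nested, by a direct comparison of rates, so no theory of critical states is needed. Second, a return to an earlier policy can be closed into a cycle by one step that changes no action, so we never need uniqueness for a nonlinear equation. The proof uses neither stationary distributions nor discounting. It does use the independence of the individual rates, and it does not cover the general games of [8].

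Section 2 fixes the notation. Sections 3 and 4 treat the inner and outer loops, and prove Theorems 1 and 2 of [1], respectively. Section 5 gives the examples.

## 2 Overview and Problem Formulation

The state space $S$ and the action sets $K_i$, $i\in S$, are finite and nonempty. Action $u\in K_i$ earns reward at rate $r_i^u$ and causes jumps to $j\ne i$ at an unknown rate $\alpha_{ij}^u$. These rates range independently over nonempty compact sets $\Omega_{ij}^u\subset[0,\infty)$, with least elements $\underline\alpha_{ij}^u$ and greatest elements $\overline\alpha_{ij}^u$. Sums over $j$ omit $j=i$.

Let $Z(T)$ be the reward earned up to time $T$. The *average reward* is $\liminf_{T\to\infty}E[Z(T)]/T$. The max-min problem is to find a policy that maximizes the minimum of this quantity over the feasible rates.

A *pure policy* $h$ selects an action $h(i)\in K_i$ in each state, and we write $r_h(i)=r_i^{h(i)}$. Let $\mathcal Q(h)$ be the set of generators $Q$ with $Q(i,j)\in\Omega_{ij}^{h(i)}$ for $j\neq i$. A generator acts on $v\in\mathbb R^S$ by

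$$(Qv)(i)=\sum_j Q(i,j)\,[v(j)-v(i)].$$

We call $Q\in\mathcal Q(h)$ *pessimistic* if it minimizes the average reward of $h$ from every initial state.

A set of states is *closed* for $Q$ if no positive rate leads out of it. We call $Q$ *unichain* if it has exactly one recurrent class, denoted $C(Q)$. Recurrent classes are the minimal nonempty closed sets, so every nonempty closed set then contains $C(Q)$. Hence, for unichain $Q$ and $Q'$,

$$Q(i,j)\le Q'(i,j)\ \text{ for all } i\in C(Q'),\ j\ne i
\quad\Longrightarrow\quad C(Q)\subseteq C(Q'), \tag{1}$$

because the hypothesis makes $C(Q')$ closed for $Q$.

Given $v$, the smallest minimizer of $\alpha\,[v(j)-v(i)]$ over $\alpha\in\Omega_{ij}^u$ is

$$\ell_{ij}^u(v)=\begin{cases}\overline\alpha_{ij}^u & \text{if } v(j)<v(i),\\[2pt] \underline\alpha_{ij}^u & \text{if } v(j)\ge v(i).\end{cases}$$

All feasible rates therefore satisfy

$$r_i^u+\sum_j\alpha_{ij}^u\,[v(j)-v(i)]\ \ge\ F_i^u(v):=r_i^u+\sum_j\ell_{ij}^u(v)\,[v(j)-v(i)], \tag{2}$$

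and *equality in (2) forces $\alpha_{ij}^u\ge\ell_{ij}^u(v)$ for every $j\neq i$*. We write $L(h,v)\in\mathcal Q(h)$ for the generator with rates $\ell_{ij}^{h(i)}(v)$.

## 3 Sensitivity Analysis with Independent Transition Rates

The inner loop computes the worst-case average reward of a fixed pure policy $h$.

**Algorithm 1:** Policy iteration for sensitivity analysis [1, Section 4.2].

1. Fix a reference state $k$ and start from any $Q\in\mathcal Q(h)$.

2. Evaluate $Q$ by finding the scalar $R$ and the vector $\nu$ such that
$$r_h+Q\nu=R\mathbf 1,\qquad \nu(k)=0. \tag{3}$$

3. Choose $Q'\in\mathcal Q(h)$ to minimize every component of $Q'\nu$. If $Q'=Q$, return $(R,\nu)$. Otherwise replace $Q$ by $Q'$ and go to Step 2.

Step 3 determines $Q'(i,j)$ unless $\nu(j)=\nu(i)$. For such ties, the *lower rule* takes the least feasible rate, which is the convention of [1]. The *retaining rule* keeps the current rate.

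Our theorems hold under either of the following assumptions.

- **(A)** For each pure policy $h$, every $Q\in\mathcal Q(h)$ is unichain. Either tie rule is used.
- **(B)** Every pessimistic generator, and every generator evaluated in Step 2, is unichain. The retaining rule is used.

Assumption (A) covers the setting of [1]. Section 6 of that paper mentions only the pessimistic rates, but it invokes the analysis of Section 4, where every feasible choice of rates is taken to determine a unique stationary distribution. This is the unichain condition in (A). Assumption (B) asks only for the condition on pessimistic rates and for Step 2 to be well defined. Indeed, if $Q$ has several recurrent classes, the probability of absorption in one of them is a nonconstant solution of $Qw=0$, so (3) cannot have a unique solution. Example 2 shows that the lower rule cannot be allowed in (B).

The following proposition serves for both loops.

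**Proposition 1** *Let $t$ range over the integers modulo $m$. Suppose that each $Q_t$ is a unichain generator, that $r_t+Q_t\nu_t=R_t\mathbf 1$, and that $\nu_t(k)=0$. Put*

$$\theta_t=r_t+Q_t\nu_{t-1}-R_{t-1}\mathbf 1,$$

*and suppose that $\theta_t\ge0$ for all $t$, or that $\theta_t\le 0$ for all $t$. Then:*

*(a) The $R_t$ are all equal, and $\theta_t$ vanishes on $C(Q_t)$.*

*(b) If the classes $C(Q_t)$ have a common state, then the $\nu_t$ are all equal and every $\theta_t$ is zero.*

**Proof:** After negating all $r_t$, $\nu_t$, and $R_t$ if necessary, we may assume $\theta_t\ge0$. With $w_t=\nu_t-\nu_{t-1}$, we have

$$R_t-R_{t-1}=\theta_t(i)+\sum_jQ_t(i,j)\,[w_t(j)-w_t(i)]\qquad\text{for } i\in S. \tag{4}$$

Let $M_t$ be the set of states where $w_t$ is smallest. For $i\in M_t$, every term on the right of (4) is nonnegative. Thus $R_t\ge R_{t-1}$ all around the cycle, so the $R_t$ are equal and all these terms vanish. This says that $\theta_t=0$ on $M_t$ and that $M_t$ is closed for $Q_t$. Hence $C(Q_t)\subseteq M_t$, which proves (a).

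If a state $z$ lies in every $C(Q_t)$, then the vectors $w_t-w_t(z)\mathbf 1$ are nonnegative. Their sum over $t$ is zero, so each is zero. Since $w_t(k)=0$, we get $w_t=0$, and (4) gives $\theta_t=0$. □

In particular, Step 2 is well defined for unichain $Q$. Two solutions of (3) form a cycle with $m=2$ and $\theta_t=0$, so they coincide. Taking the rewards to be zero shows that the square linear system (3) is nonsingular.

Optimality will follow from the standard verification argument. Here the actions and the feasible rates may be randomized, and may depend on time and on the past.

**Proposition 2** *Fix $v\in\mathbb R^S$ and $R\in\mathbb R$. If the left side of (2), evaluated at the current state, action, and rates, is always at least $R$, then $E[Z(T)]\ge RT-(\max v-\min v)$. If it is always at most $R$, then $E[Z(T)]\le RT+(\max v-\min v)$.*

**Proof:** Let $X(s)$ be the state at time $s$, and let $G(s)$ be the left side of (2) at that time. A jump from $i$ to $j$ changes $v(X)$ by $v(j)-v(i)$. The expected number of such jumps is the expected integral of their rate over the time spent in $i$. Summing over $i$ and $j$ gives Dynkin's formula

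$$E[Z(T)]+E\big[v(X(T))-v(X(0))\big]=E\int_0^T G(s)\,ds,$$

and both bounds follow. □

**Theorem 1** *Under (A) or (B), Algorithm 1 stops after finitely many steps, and its output satisfies*

$$F_i^{h(i)}(\nu)=R\qquad\text{for all } i\in S. \tag{5}$$

*The number $R$ is the worst-case average reward of $h$, and $L(h,\nu)$ is pessimistic.*

**Proof:** Each rate always equals its initial, least, or greatest value. A run that does not stop therefore contains a cycle $Q_0,Q_1,\dots,Q_m=Q_0$ in which consecutive generators differ. Let $(R_t,\nu_t)$ be their evaluations. Proposition 1 applies with $r_t=r_h$, since Step 3 gives $\theta_t=(Q_t-Q_{t-1})\nu_{t-1}\le0$.

The classes $C(Q_t)$ have a common state. Under (A), by (1), they all contain the recurrent class of the generator with rates $\underline\alpha_{ij}^{h(i)}$. Under (B), the retaining rule leaves row $i$ unchanged when $\theta_t(i)=0$, so Proposition 1(a) and (1) give $C(Q_{t-1})\subseteq C(Q_t)$ for all $t$.

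By Proposition 1(b), $\nu_1=\nu_0$. But repeating Step 3 with the same $\nu$ changes nothing, so $Q_2=Q_1$, a contradiction.

On termination, $Q$ minimizes $Q\nu$, so (3) becomes (5). By (2) and Proposition 2, the average reward of $h$ is at least $R$ for all feasible rates, and it equals $R$ under both $Q$ and $L(h,\nu)$. □

## 4 Max-min Optimal Policy with Independent Transition Rates

The outer loop improves the policy using the output of the inner loop.

**Algorithm 2:** Policy iteration for the max-min problem [1, Section 6].

1. Fix a reference state $k$ and start from any pure policy $h$.

2. Run Algorithm 1 for $h$, from any feasible rates, to obtain $(R,\nu)$.

3. In each state $i$, choose $h'(i)\in K_i$ to maximize $F_i^u(\nu)$ over $u$, keeping $h(i)$ if it is a maximizer. If $h'=h$, return $h$ and $(R,\nu)$. Otherwise replace $h$ by $h'$ and go to Step 2.

Keeping the current action in a tie is the usual convention in policy iteration. It is not spelled out in [1], and Example 1 shows that arbitrary tie-breaking would not suffice.

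**Theorem 2** *Under (A) or (B), Algorithm 2 never evaluates a policy twice, so it stops after at most $\prod_i|K_i|$ rounds, each of finite length. The final policy $h$ is max-min optimal from every initial state, with value $R$. This holds among all policies, including randomized and history-dependent ones, and for fixed or time-varying rates.*

**Proof:** Each round is finite by Theorem 1. Suppose that consecutive rounds evaluate $h_1,\dots,h_m$, where $m\ge2$ and $h_m=h_1$. Let $(R_t,\nu_t)$ be their outputs. Read the indices modulo $m$, so that round $m$ precedes round 1 by a step that changes no action.

By Theorem 1, the generator $L_t=L(h_t,\nu_t)$ is pessimistic, hence unichain, and $r_{h_t}+L_t\nu_t=R_t\mathbf 1$. For every $t$ and $i$,

$$\theta_t(i):=r_{h_t}(i)+(L_t\nu_{t-1})(i)-R_{t-1}\ \ge\ F_i^{h_t(i)}(\nu_{t-1})-F_i^{h_{t-1}(i)}(\nu_{t-1})\ \ge\ 0. \tag{6}$$

The first inequality follows from (2) and (5). The second follows from Step 3 or, when $t=1$, from $h_1=h_m$.

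Suppose that $\theta_t(i)=0$, so that both inequalities are equalities. The second gives $h_t(i)=h_{t-1}(i)$, since an action changes only for a strict improvement. The first is then the equality case of (2), and gives

$$L_t(i,j)\ \ge\ \ell_{ij}^{h_{t-1}(i)}(\nu_{t-1})=L_{t-1}(i,j)\qquad\text{for all } j\ne i.$$

By Proposition 1(a), this applies to every $i\in C(L_t)$, so (1) yields $C(L_{t-1})\subseteq C(L_t)$. The classes therefore coincide, and Proposition 1(b) shows that every $\theta_t$ is zero. But then no action changes and $h_2=h_1$, so the algorithm would have stopped after evaluating $h_1$. This contradiction shows that no policy is evaluated twice.

On termination, $\max_uF_i^u(\nu)=F_i^{h(i)}(\nu)=R$ for all $i$. By (2) and Proposition 2, the policy $h$ has average reward at least $R$ against all feasible rates. By the same proposition, every policy has average reward at most $R$ against the fixed feasible rates $\alpha_{ij}^u=\ell_{ij}^u(\nu)$. Hence $h$ is max-min optimal, with value $R$. □

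## 5 Illustrative Examples: Tie-breaking

The proofs above do not depend on these examples, which explain the conditions placed on ties.

**Example 1 (ties between actions).** Let $S=\{0,1,2\}$, with addition modulo 3 and no uncertainty. In state $i$, action $+$ has reward rate $-1$ and moves to $i+1$ at rate 1. Action $-$ has reward rate $1$ and moves to $i-1$ at rate 1. Every nonempty closed set has at least two states, so every pure policy is unichain.

The policy $(+,-,-)$ has $R=0$ and $\nu=(0,1,2)$. The values $F_i^u(\nu)$ are as follows.

| | State 0 | State 1 | State 2 |
|---|---|---|---|
| Action $+$ | $0$ | $0$ | $-3$ |
| Action $-$ | $3$ | $0$ | $0$ |

If ties are resolved in favor of $+$, the next policy is $(-,+,-)$, a rotation of the first. The iteration then cycles with average reward 0, although $(-,-,-)$ earns 1. Each step is a strict improvement in one state, and the average reward never decreases, so these two properties alone do not imply termination.

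**Example 2 (ties between rates).** Let $S=\{1,2,3,4\}$, with one action per state and reward rates $(0,-1,0,-1)$. Let $\alpha_{23}=\alpha_{41}=1$ and $\alpha_{12},\alpha_{34}\in[0,1]$, and let all other rates be zero. The average reward is $-2/(2+1/\alpha_{12}+1/\alpha_{34})$ when both uncertain rates are positive, and 0 otherwise. The only pessimistic choice is thus $(\alpha_{12},\alpha_{34})=(1,1)$, which gives an irreducible chain with average reward $-1/2$.

The choice $(1,0)$ is unichain, with $R=0$ and, for $k=3$, with $\nu=(-1,-1,0,-2)$. The lower rule sends it to $(0,1)$, and by symmetry sends $(0,1)$ back to $(1,0)$. So the lower rule can cycle even when all pessimistic and all evaluated generators are unichain. Assumption (A) fails here at $(0,0)$. The retaining rule moves from $(1,0)$ directly to $(1,1)$.

## 6 Conclusions

Under (A) or (B), and with current actions kept in ties, both loops of the max-min algorithm of [1] terminate for the same reason. Around a cycle, each change in the relative values attains its extreme value on the current recurrent class. A comparison of rates shows that these classes share a state, and then the changes can sum to zero only if they all vanish. The final relative values certify optimality among all policies. The comparison uses the independence of the rates, and we make no claim about the algorithms of [1] for dependent rates.
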